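# EXPONENTIAL INSTABILITY OF INCOMPLETE CHOLESKY FACTORIZATION WITH TWO-SIDED ORTHOGONAL DROPPING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Napov's conditioning analysis of orthogonal dropping covers the hierarchically semiseparable Cholesky factorization of Xia and Gu only after dropping in the finished columns of the factor is switched off. We show that this modification is essential. For the unmodified method we determine the worst-case condition number, for every tree and all absolute truncation thresholds, up to a factor $O((1+\theta)^2)$. Here $\theta$ is the sum of the squared thresholds divided by the smallest eigenvalue of the matrix. On perfect binary trees with a small uniform threshold the worst case grows like $e^{(1+o(1))\theta}$, whereas the modified method stays below $16(1+\theta)^2$. Exponential growth occurs even for banded matrices arbitrarily close to the identity, with bounded ranks and any sufficiently small fixed threshold. On balanced trees it is removed by enlarging each column basis by at most the row rank.

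**Key words.** incomplete Cholesky, hierarchically semiseparable matrices, conditioning analysis, lower bounds, preconditioner

**AMS subject classifications.** 65F08, 65F35

## 1. Introduction

We study low-rank incomplete Cholesky preconditioners for symmetric positive definite (SPD) $N\times N$ systems

$$Ax=b. \tag{1.1}$$

These methods compress off-diagonal blocks of the factor while it is being computed. If each compression is an orthogonal projection, the factorization exists for every SPD matrix and every truncation threshold [3, 11]. Our concern is the condition number of the preconditioned system.

Napov [7] bounded this condition number in terms of the accuracies of the individual approximations. His framework is *one-sided*: dropping affects only those columns of the factor whose pivots have not yet been computed. The hierarchically semiseparable (HSS) factorization of Xia and Gu [11] is *two-sided*, since it also compresses finished columns. Napov therefore analyzes a modified version of it. He finds that the two versions behave alike on a model problem, recommends the original, and suggests that his analysis is informative for it too [7, section 2.2].

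We determine how far the analysis can be extended to the original method. Let $\tau_k$ be the absolute threshold at node $k$ of the HSS tree, and set $\delta_k^2=\tau_k^2/\lambda_{\min}(A)$ and $\theta=\sum_k\delta_k^2$. The one-sided method has condition number at most $16(1+\theta)^2$. For the two-sided method we prove that the worst case lies between

$$\Phi\quad\text{and}\quad 267(1+\theta)^2\,\Phi,\qquad\text{where}\quad \Phi=\prod_{i\ge2}\Big(1+\sum_{k\text{ with first leaf }i}\delta_k^2\Big).$$

This holds for every tree and all positive thresholds, the block sizes being unrestricted. For fixed $\delta_k=\delta>0$, the product $\Phi$ is exponential in the number of blocks.

Exponential growth does not require a difficult matrix. For every $\varepsilon>0$ and every sufficiently small threshold, it occurs for banded matrices with $\|A-I\|\le\varepsilon$ and with ranks independent of $N$. On direct sums of these matrices, the preconditioned conjugate gradient method can need $\Omega(\sqrt N)$ iterations to halve the error, even in exact arithmetic. We also give a block tridiagonal example on which the one-sided method is exact and the two-sided method is exponentially ill-conditioned. The proof of the upper bound locates the source of the growth and leads to a remedy.

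To our knowledge, the only earlier condition number estimate for the two-sided method treats a single approximation step [11, Proposition 2.1]. Later analyses concern other algorithms. Napov [8] extends his best bound to a sparse factorization within the framework of [7]. Xia and Xin [12] and Xia [10] obtain multilevel bounds for methods that scale the blocks before compressing them, and Klockiewicz et al. [5] give two-level bounds for a sparse method of that kind. Exponentially unstable triangular solves are familiar from incomplete LU factorizations of nonsymmetric matrices. Our examples use the same test as Elman [1], namely the position of a root of a characteristic polynomial.

Section 2 describes the algorithm. Section 3 contains the upper bound, its sharpness, and the remedy. The banded examples are in section 4, and section 5 concludes.

**Notation.** We write $[i,j]=\{i,\dots,j\}$ and use colon notation for block submatrices. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\|v\|_A^2=v^TAv$. For an SPD matrix, $\kappa=\lambda_{\max}/\lambda_{\min}$. The orthogonal projector onto a subspace $\mathcal U$ is $\Pi(\mathcal U)$. Subvectors and submatrices are padded with zeros when convenient. All arithmetic is exact.

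## 2. Factorization algorithm

### 2.1. General setting

Let $A$ have an $n\times n$ block partitioning with $n\ge3$. As in [7], the blocks $1,\dots,n-1$ are the leaves of a rooted tree, whose nodes are numbered $1,\dots,\ell$ in postorder. Every internal node has at least two children. The leaves below node $k$ form an interval $P_k=[s_k,i_k]$.

**Algorithm 2.1.** Start with $F=O$. For $k=1,\dots,\ell$:

1. If $k$ is the $i$th leaf, compute block row $i$ of $F$ from
$$F_{ii}^TF_{ij}=A_{ij}-\sum_{m<i}F_{mi}^TF_{mj},\qquad j=i,\dots,n,$$
with $F_{ii}$ upper triangular and having positive diagonal.
2. Set $H_k=F_{P_k,\,i_k+1:n}$ and $G_k=F_{1:s_k-1,\,P_k}$. Choose subspaces $\mathcal U_k$ and $\mathcal W_k$ of the coordinate space of $P_k$.
3. Replace $H_k$ in $F$ by $\Pi(\mathcal U_k)H_k$.
4. Replace $G_k$ in $F$ by $G_k\Pi(\mathcal W_k)$.

Finally, compute $F_{nn}$ as in line 1 and return $\widetilde R=F$.

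We denote the components dropped in lines 3 and 4 by

$$E_k=H_k-\Pi(\mathcal U_k)H_k,\qquad \Delta_k=G_k-G_k\Pi(\mathcal W_k),$$

and their sums by $E$ and $\Delta$.

Line 4 changes only block columns with indices at most $i_k$, which lines 1 and 3 never read again. Hence

$$R=\widetilde R+\Delta \tag{2.1}$$

is the factor obtained with the same spaces $\mathcal U_k$ when line 4 is omitted. That is a factorization with orthogonal dropping in the sense of [7], and such a factorization never breaks down for SPD $A$ [7, Lemma 3.2]. Algorithm 2.1 therefore does not break down either.

We study $\kappa(\widetilde R^{-T}A\widetilde R^{-1})$. Since $A$ and $\widetilde R^T\widetilde R$ have the same $(1,1)$ entry, the smallest eigenvalue is at most one. Thus

$$\kappa(\widetilde R^{-T}A\widetilde R^{-1})\ \ge\ \lambda_{\max}(\widetilde R^{-T}A\widetilde R^{-1})=\max_{x\ne0}\frac{\|x\|_A^2}{\|\widetilde Rx\|^2}. \tag{2.2}$$

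### 2.2. Relation to existing methods

Let $\mathcal D_k(X)$ be the span of the left singular vectors of $X$ whose singular values exceed $\tau_k$. The threshold is *absolute* if $\tau_k$ is prescribed, and *relative* if $\tau_k=\tau\|X\|$ for a prescribed $\tau$. With $\Omega_k=(G_k^T\ \ H_k)$, we distinguish three variants.

| Variant | $\mathcal U_k$ | $\mathcal W_k$ |
|---|---|---|
| one-sided | $\mathcal D_k(H_k)$ | whole space |
| joint | $\mathcal D_k(\Omega_k)$ | $\mathcal D_k(\Omega_k)$ |
| separate | $\mathcal D_k(H_k)$ | $\mathcal D_k(G_k^T)$ |

The one-sided variant is the HSS pattern of [7]. The joint variant is the method of [11], written without its data-sparse representation. We include the separate variant to show that the instability is not caused by sharing one basis between rows and columns.

### 2.3. Nested dropping

We call the dropping *nested* if every internal node $k$ satisfies

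$$\mathcal U_k\subset\bigoplus_{c}\mathcal U_c,\qquad \mathcal W_k\subset\bigoplus_c\mathcal W_c, \tag{2.3}$$

where $c$ runs over the children of $k$.

Between step $c$ and step $k$, the rows in $P_c$ are only multiplied on the right, and the block $F_{1:s_k-1,P_c}$ does not change. Consequently, the ranges of $H_k$ and $G_k^T$ lie in the respective right-hand sides of (2.3). All three variants are therefore nested. They remain so if $\mathcal D_k(X)$ is replaced by another subspace of the range of $X$, as in pivoted QR.

For nested dropping, let $Q_k$ project onto the orthogonal complement of $\mathcal U_k$ in $\bigoplus_c\mathcal U_c$. At a leaf, take the complement in its coordinate space. Define $Q_k'$ in the same way from the spaces $\mathcal W_k$. Then

$$E_k=Q_kE_k,\qquad \Delta_k=\Delta_kQ_k',\qquad Q_jQ_k=Q_j'Q_k'=O\quad(j\ne k). \tag{2.4}$$

The last relations are clear for nodes with disjoint leaf sets. If $j$ is a proper descendant of $k$, then every vector of $\bigoplus_c\mathcal U_c$ has its $P_j$ part in $\mathcal U_j$ and is annihilated by $Q_j$. The same argument applies to $Q_j'$.

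## 3. Analysis

### 3.1. Preliminaries

The block rows inserted in line 1 form the matrix $R+E$. Immediately after block row $i$ is inserted, we have

$$(F^TF)_{ij}=\Big((R+E)^T(R+E)-\sum_kE_k^TE_k\Big)_{ij},\qquad j\ge i. \tag{3.1}$$

Indeed, each insertion adds the Gram matrix of the new block row to $F^TF$. In the positions concerned, each earlier execution of line 3 subtracts $E_k^TE_k$, and line 4 has no effect. The later block rows and the later $E_k$ vanish in block column $i$. This argument does not depend on how the inserted rows were obtained.

For $i\in[1,n]$, let $\mathcal K_i$ be the direct sum of the spaces $\mathcal U_m$ over the maximal nodes $m$ with $i_m<i$. In particular, $\mathcal K_1=\{0\}$.

**Lemma 3.1.** *For nested dropping the following hold.*

(a) $\|(R+E)x\|^2=\|x\|_A^2+\|Ex\|^2$ *and* $\|Ex\|^2=\sum_k\|E_kx\|^2$ *for all $x$. In particular,*

$$A=R^TR+R^TE+E^TR. \tag{3.2}$$

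(b) *The range of $\Delta_k$ lies in $\mathcal K_{s_k}$. For every $w$, the vectors $\Delta_k^Tw$ are mutually orthogonal.*

(c) *If $Rv\in\mathcal K_i$, then $v$ vanishes in blocks $i,\dots,n$, and $\|Rv\|=\|v\|_A$.*

*Proof.* By line 1, the left-hand side of (3.1) equals $A_{ij}$. Together with (2.4), this gives (a).

Let $m$ be maximal with $i_m<s_k$. Its parent is a proper ancestor of $k$. Between steps $m$ and $k$, the rows in $P_m$ are therefore only multiplied on the right. This proves the first claim of (b). The second follows from (2.4).

In (c), the support of $v$ follows from the triangularity of $R$. If $i_k\ge i$, then $E_kv=0$. If $i_k<i$, then $Q_kRv=0$. Hence $(Rv)^TEv=0$, and (3.2) gives the equality of norms. ∎

Decompositions of the form (3.2) go back to Tismenetsky [9] and Kaporin [4]. We also need a scalar estimate.

**Lemma 3.2.** *Let $y_0=0$ and $y_i=y_{i-1}+d_i^2\alpha_i^2$, where $0\le\alpha_i\le1+\sqrt{y_{i-1}}$. Then*

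$$(1+\sqrt{y_m})^2\le e^2\prod_{i=1}^m(1+d_i^2).$$

*Proof.* Set $g(y)=(1+\sqrt y)^2\exp\big(2/(1+\sqrt y)\big)$. Its derivative

$$g'(y)=\exp\big(2/(1+\sqrt y)\big)=g(y)/(1+\sqrt y)^2$$

is positive and decreasing. Hence

$$g(y_i)\le g(y_{i-1})+g'(y_{i-1})d_i^2\alpha_i^2\le(1+d_i^2)g(y_{i-1}).$$

The result follows from $g(0)=e^2$ and $g(y)\ge(1+\sqrt y)^2$. ∎

### 3.2. Main theorem

Given thresholds $\tau_k$, define

$$\delta_k^2=\frac{\tau_k^2}{\lambda_{\min}(A)},\qquad \theta=\sum_{k=1}^\ell\delta_k^2,\qquad d_i^2=\sum_{k:\,s_k=i}\delta_k^2,\qquad \Phi=\prod_{i=2}^{n-1}(1+d_i^2). \tag{3.3}$$

**Theorem 3.3 (main theorem).** *Let $A$ be SPD, and let Algorithm 2.1 use nested dropping with $\|E_k\|\le\tau_k$ and $\|\Delta_k\|\le\tau_k$. Then*

$$\kappa(R^{-T}AR^{-1})\le\big(\sqrt{1+\theta}+\sqrt\theta\big)^4\le16(1+\theta)^2, \tag{3.4}$$

$$\kappa(\widetilde R^{-T}A\widetilde R^{-1})\le267\,(1+\theta)^2\,\Phi. \tag{3.5}$$

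*For the one-sided variant, $\widetilde R=R$ and (3.4) applies.*

*Proof.* By Lemma 3.1(a), $\|Ex\|^2\le\theta\|x\|_A^2$. Moreover, $\|Rx\|$ lies between the two numbers $(\|x\|_A^2+\|Ex\|^2)^{1/2}\pm\|Ex\|$. With $\omega=\sqrt{1+\theta}+\sqrt\theta$, it follows that

$$\omega^{-1}\|x\|_A\le\|Rx\|\le\omega\|x\|_A. \tag{3.6}$$

This proves (3.4). Lemma 3.1(b) gives $\|\Delta\|^2\le\sum_k\tau_k^2$, and hence

$$\|\widetilde Rx\|\le(\omega+\sqrt\theta)\|x\|_A\le3\sqrt{1+\theta}\,\|x\|_A. \tag{3.7}$$

It remains to bound the largest eigenvalue. It is the maximum of $\|w\|^2$ over the solutions of $\widetilde R^Tw=f$ with $f^TA^{-1}f=1$. Fix such a $w$ and put $\alpha_i=\|\Pi(\mathcal K_i)w\|$, so that $\alpha_1=0$. By (2.1), every $v$ satisfies

$$w^TRv=f^Tv+\sum_k(\Delta_k^Tw)^Tv.$$

By Lemma 3.1(b), the vectors $\Delta_k^Tw$ are orthogonal and have norms at most $\tau_k\alpha_{s_k}$. Therefore

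$$|w^TRv|\le\bigg(1+\Big(\sum_{k:\,\Delta_kv\ne0}\delta_k^2\alpha_{s_k}^2\Big)^{1/2}\bigg)\|v\|_A. \tag{3.8}$$

Let $Rv$ be a unit vector in $\mathcal K_i$. By Lemma 3.1(c), $\|v\|_A=1$, and $\Delta_kv=0$ whenever $s_k\ge i$. Maximizing (3.8) over these $v$ gives

$$\alpha_i\le1+\Big(\sum_{j=2}^{i-1}d_j^2\alpha_j^2\Big)^{1/2}.$$

By Lemma 3.2, the factor multiplying $\|v\|_A$ in (3.8) is thus at most $e\sqrt\Phi$ for every $v$. Taking $Rv=w$ and using (3.6), we obtain

$$\|w\|^2\le e^2\omega^2\Phi\le4e^2(1+\theta)\Phi.$$

Together with (3.7) and $36e^2<267$, this proves (3.5). ∎

### 3.3. Sharpness

We construct examples by prescribing the course of the factorization first and defining $A$ afterwards. Rows and columns are named after their unknowns.

Let $R$ be upper triangular with positive diagonal. At some nodes $k$, mark an unknown $q_k$ in $P_k$, with different unknowns for different nodes. Require row $q_k$ of $R$ to vanish in the block columns beyond $i_k$, and let $E_k$ be supported in that part of that row. At unmarked nodes, let $E_k=O$.

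The *prescribed run* inserts the block rows of $R+E$ in line 1. In lines 3 and 4, it erases row $q_k$ of $H_k$ and column $q_k$ of $G_k$.

We say that $X\in\{H_k,G_k^T,\Omega_k\}$ *splits* if both of the following hold:

- its row $q_k$, if there is one, has norm at most $\tau_k$ and is orthogonal to the other rows;
- all nonzero singular values of the matrix formed by the other rows exceed $\tau_k$.

**Lemma 3.4.** *Suppose that $A$, defined by (3.2), is SPD. If every $\Omega_k$ of the prescribed run splits, then the joint variant applied to $A$ performs that run. If every $H_k$ and every $G_k^T$ splits, then the separate variant performs it.*

*Proof.* Erasing a row is an orthogonal projection, so (3.1) holds for the prescribed run. Its right-hand side is $A_{ij}$, because the $E_k$ occupy different rows. The inserted block rows thus satisfy the equations of line 1, which determine them uniquely. Truncating the SVD of a matrix that splits erases exactly its row $q_k$. The result follows by induction on $k$. ∎

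**Theorem 3.5.** *Fix a tree and absolute thresholds $\tau_k>0$, and define $\Phi$ by (3.3) with $\delta_k=\tau_k$. For every $\varepsilon>0$ there is a block partitioned SPD matrix $A$ with $\lambda_{\min}(A)=1$ for which the joint variant gives*

$$\kappa(\widetilde R^{-T}A\widetilde R^{-1})\ge(1-\varepsilon)\Phi,\qquad \max_k\|E_k\|\le\varepsilon.$$

*Proof.* Fix $0<\rho<1$. Define $w\in\mathbb R^{n-1}$ and unit vectors $z_i\in\mathbb R^{i-1}$ by

$$w_1=1,\qquad w_i=\rho^2d_i\|w_{1:i-1}\|,\qquad z_i=\frac{w_{1:i-1}}{\|w_{1:i-1}\|},\qquad i=2,\dots,n-1.$$

Let $Z$ be the strictly upper triangular matrix whose $i$th column is $\rho^2d_iz_i$ for $i\ge2$. Then $w^T(I-Z)=(1,0,\dots,0)$, and so

$$\|(I-Z)^{-1}\|^2\ge\|w\|^2=\prod_{i=2}^{n-1}(1+\rho^4d_i^2). \tag{3.9}$$

*The factor.* Block $i<n$ contains the following unknowns, in this order:

- a marked unknown $q_k$ for each node $k$ with $s_k=i\ge2$;
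- an unknown $u_i$;
- an unknown $q_k^*$ for each internal node $k$ with $s_k\ge2$ and $i_k=i$.

Block $n$ contains unknowns $u_1^*,\dots,u_{n-1}^*$. For large parameters $M$ and $\Lambda$, put

$$\xi_k=q_k-\rho M\frac{\tau_k}{d_{s_k}}u_{s_k}.$$

Define $R$ by its action on the vector $x$ of all unknowns:

$$(Rx)_{q_k}=M\xi_k+\Lambda q_k^*,\qquad (Rx)_{u_j}=Mu_j+\rho\sum_{k:\,s_k>j}\tau_k(z_{s_k})_j\,\xi_k+\Lambda u_j^*.$$

The term $\Lambda q_k^*$ is omitted when $k$ is a leaf. Each starred row has the single entry $\Lambda^2$, on the diagonal. The starred unknowns serve only to make the SVD keep the intended directions.

In the system $Rx=y$, let first $\Lambda\to\infty$ and then $M\to\infty$. The starred unknowns, the $\xi_k$, and the $u_j$ tend to zero, while $q_k\to\rho(\tau_k/d_{s_k})y_{u_{s_k}}$. The limiting map has norm $\rho$. We may therefore fix $M$ so that

$$\lim_{\Lambda\to\infty}\|R^{-1}\|<1. \tag{3.10}$$

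*The dropped rows.* For $s_k\ge2$, let $\mathcal A_k$ be the set of proper ancestors $m$ of $k$ with $s_m=s_k$. These satisfy $i_m>i_k$. We let the single row of $E_k$ be supported in the columns $u_j^*$ with $j\in P_k$ and $q_m^*$ with $m\in\mathcal A_k$.

In the prescribed run, row $q_k$ of $\Omega_k$ has two parts. Its part in $G_k^T$ is $\rho\tau_kz_{s_k}^T$, in the positions $u_j$ with $j<s_k$. Its part in $H_k$ is $E_k$. The other nonzero rows of $\Omega_k$ are:

1. $u_j$ for $j\in P_k$, with an entry $\Lambda$ in position $u_j^*$;
2. $q_m$ for $m\in\mathcal A_k$, with an entry $\Lambda$ in position $q_m^*$;
3. $q_m^*$ for proper ancestors $m$ with $s_m\ge2$ and $i_m=i_k$, whose only entry is $\Lambda$, in position $q_m$.

Row $q_k$ is orthogonal to the rows of the third kind. Orthogonality to row $u_j$ prescribes for $\Lambda E_k(u_j^*)$ a value independent of $\Lambda$. Orthogonality to row $q_m$ reads

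$$\Lambda E_k(q_m^*)=-\rho^2\tau_k\tau_m-\langle E_k,E_m\rangle,$$

where $\langle E_k,E_m\rangle$ is the inner product of the two single rows. It involves only the columns $u_j^*$ and the columns $q_{m'}^*$ with $m'\in\mathcal A_m$. We can thus solve these equations in decreasing order of $k$ and, for each $k$, in decreasing order of $m$. By induction, all entries of $E$ are $O(\Lambda^{-1})$.

As $\Lambda\to\infty$, the norm of row $q_k$ tends to $\rho\tau_k<\tau_k$. The other nonzero rows are $\Lambda$ times distinct coordinate vectors, plus bounded terms. If $s_k=1$, only rows of the first kind occur. Hence every $\Omega_k$ splits for large $\Lambda$.

*The condition number.* The matrix (3.2) has the form $A=R^T(I+O(\Lambda^{-1}))R$. By (3.10), $\lambda_{\min}(A)\ge1$ for large $\Lambda$. Appending to block $n$ an uncoupled unknown with diagonal entry one makes $\lambda_{\min}(A)=1$.

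By Lemma 3.4, $\widetilde R$ is $R$ with all entries in positions $(u_j,q_k)$ erased. If all $\xi_k$ and all starred or appended unknowns vanish, then

$$\|Rx\|=M\|u\|,\qquad\|\widetilde Rx\|=M\|(I-Z)u\|,$$

and $u$ is arbitrary. The theorem follows from (2.2) and (3.9), with $\rho$ close to one and $\Lambda$ large. ∎

The accuracy measures of [7] satisfy $\gamma_k\le\|E_k\|\,\|A^{-1}\|^{1/2}$ [7, Theorem 3.8]. They are thus arbitrarily small in these examples, and all the growth comes from line 4.

### 3.4. Threshold strategies

**Corollary 3.6.** *Consider the joint variant on a perfect binary tree with $n-1=2^t$ leaves and a uniform absolute threshold $\tau$. Let $\kappa^*$ be the supremum of the condition number over all block sizes and all SPD matrices with $\tau^2/\lambda_{\min}(A)=\delta^2$. Then*

$$\Phi\le\kappa^*\le267(1+\ell\delta^2)^2\Phi,\qquad \Phi=\prod_{j=1}^t(1+j\delta^2)^{2^{t-j}}.$$

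*If $\delta$ depends on $n$, then:*

(a) *$\kappa^*$ is bounded if and only if $\ell\delta^2=O(1)$;*

(b) *$\kappa^*$ is polynomially bounded in $n$ if and only if $\ell\delta^2=O(\log n)$;*

(c) *$\ln\kappa^*=(1+o(1))\ell\delta^2$ if $\delta\to0$ and $\ell\delta^2\to\infty$.*

*Proof.* Exactly $2^{t-j}$ leaves $i\ge2$ are the first leaf of exactly $j$ nodes. The two bounds follow from Theorems 3.3 and 3.5 after scaling. Statements (a) and (b) follow from $\ell=2n-3$ and $(1+\delta^2)^{n-2}\le\Phi\le e^{\ell\delta^2}$. For (c), the inequality $\ln(1+y)\ge y-y^2/2$ gives $\ln\Phi\ge(\ell-t-1)\delta^2-3\cdot2^t\delta^4$. ∎

The condition in (a) is the threshold rule [7, (4.10)], which is proved there only for a one-level factorization. It is thus valid for the Xia–Gu method and cannot be relaxed. The cost of violating it differs sharply between the variants: at most quadratic in $\ell\delta^2$ for one-sided dropping, but exponential for joint dropping in the regime (c).

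### 3.5. A stabilized variant

The product $\Phi$ arises because all earlier nodes contribute to (3.8). Most of these contributions vanish if a few more directions are kept. Define the *augmented* variant by

$$\mathcal U_k=\mathcal D_k(H_k),\qquad \mathcal W_k=\mathcal D_k(G_k^T)+F_{P_k,P_k}^{-1}\mathcal U_k.$$

At most $\dim\mathcal U_k$ vectors are added to each column basis. Enlarging a basis to preserve selected directions is a device used in [3], for a different purpose.

**Theorem 3.7.** *Let $A$ be SPD, and let $\Psi$ be the maximum of $\prod_k(1+\delta_k^2)$ over the paths from the root to a leaf. The augmented variant with absolute thresholds satisfies*

$$\kappa(\widetilde R^{-T}A\widetilde R^{-1})\le303(1+\theta)^3\Psi.$$

*Proof.* The spaces $\mathcal U_k$ are nested, so the range of $R_{P_j,\,i_j+1:n}$ lies in $\mathcal U_j$ for every node $j$. With $\mathcal Z_j=R_{P_j,P_j}^{-1}\mathcal U_j$, this gives

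$$(Rv)_{P_j}\in\mathcal U_j\quad\Longrightarrow\quad v_{P_j}\in\mathcal Z_j. \tag{3.11}$$

We show by induction that the space added at step $k$ is $\mathcal Z_k$ and that (2.3) holds. There is nothing to prove at a leaf. At an internal node, let $v\in\mathcal Z_k$. By (3.11), $v_{P_c}\in\mathcal Z_c\subset\mathcal W_c$ for every child $c$. Hence $\Delta_jv=0$ for all proper descendants $j$ of $k$, and so $F_{P_k,P_k}v=R_{P_k,P_k}v$. Both assertions follow.

Enlarging $\mathcal W_k$ cannot increase $\|\Delta_k\|$, so (3.6)–(3.8) apply. Let $Rv\in\mathcal K_{s_k}$. Applying (3.11) to the maximal nodes that precede $s_k$ shows that $\Delta_jv=0$ whenever $i_j<s_k$. As before, $\Delta_jv=0$ whenever $s_j\ge s_k$. Only proper ancestors of $k$ remain, and hence

$$\alpha_{s_k}\le1+\Big(\sum_{j\text{ proper ancestor of }k}\delta_j^2\alpha_{s_j}^2\Big)^{1/2}.$$

Lemma 3.2, applied along a path from the root, gives $\alpha_{s_k}^2\le e^2\Psi$. By (3.8) and (3.6),

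$$\|w\|^2\le\omega^2\big(1+e\sqrt{\theta\Psi}\big)^2\le4(1+e^2)(1+\theta)^2\Psi.$$

Now use (3.7) and $36(1+e^2)<303$. ∎

On a perfect binary tree with a uniform threshold, $\Psi=(1+\delta^2)^{t+1}$. The bound is then polynomial in $n$ for every fixed $\delta$.

## 4. Examples

The matrices in Theorem 3.5 have very large entries and one large block. Neither feature is needed for exponential growth.

### 4.1. A block tridiagonal matrix

**Counterexample 4.1.** Let $0<p\le1/6$, $f=1+p$, and $c=pf/(p^2+f^2)$. Each block has two unknowns $(q_i,u_i)$. Put

$$\xi_i=q_i-5u_i,\qquad r_i=pq_i-fu_i,\qquad y_i=u_i+r_{i+1},\qquad r_{n+1}=0,$$

and define

$$x^TAx=\sum_{i=1}^n(\xi_i^2+y_i^2)+2c\sum_{i=2}^{n-1}\xi_ir_{i+1}.$$

*Then $A$ is SPD and $\kappa(A)=O(p^{-2})$, uniformly in $n$. For every tree and every relative threshold in $[p,1/2]$, the one-sided variant is exact. The joint variant uses ranks at most two and gives*

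$$\kappa(\widetilde R^{-T}A\widetilde R^{-1})\ge16p^2(1+p)^{2n-6}.$$

*Proof.* The matrix has the form (3.2), with $(Rx)_{q_i}=\xi_i$, $(Rx)_{u_i}=y_i$, and $(Ex)_{q_i}=cr_{i+1}$ for $2\le i<n$. From

$$r_i=p\xi_i-(1-4p)y_i+(1-4p)r_{i+1}$$

we get $4p\|r\|\le p\|\xi\|+\|y\|$. Hence $\|R^{-1}\|=O(p^{-1})$. Since $c\le p$, we also get

$$\big|x^TAx-\|Rx\|^2\big|\le\tfrac12\|\xi\|\big(p\|\xi\|+\|y\|\big)\le\tfrac13\|Rx\|^2.$$

This proves the claims about $A$. The matrix is block tridiagonal with off-diagonal blocks of rank one. In the one-sided variant every $H_k$ therefore has rank one, and nothing is dropped.

Mark $q_i$ at each leaf $i\ge2$. Apart from zeros, the two rows of $\Omega_k$ at such a leaf are

$$(p,\ cp,\ -cf)\qquad\text{and}\qquad(-f,\ p,\ -f).$$

They are orthogonal, and the ratio of their norms is at most $p$. At all other nodes there are at most two nonzero rows. These are orthogonal, with norms $f$ and $(f^2+p^2)^{1/2}$. Every $\Omega_k$ thus splits, and Lemma 3.4 gives $(\widetilde Rx)_{u_i}=u_i-fu_{i+1}$ for $i\le n-2$.

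Take $\xi=0$, $u_n=0$, and $u_i=f^{1-i}$ for $i<n$. Then $\|\widetilde Rx\|=f^{2-n}$, while $\|x\|_A^2\ge\frac23y_1^2=\frac23(5p/f)^2$. Apply (2.2). ∎

For a relative threshold of $10^{-2}$ and $n=4097$, the lower bound with $p=10^{-2}$ exceeds $10^{32}$.

### 4.2. Matrices close to the identity

The next construction uses the classical fact that the triangular part of a bounded Toeplitz matrix with entries $1/(i-j)$ has a large norm; see, e.g., [6].

**Theorem 4.2.** *For every $\varepsilon\in(0,1/2]$ there are $\tau_0,C>0$ with the following property. For each $\tau\in(0,\tau_0]$ there is an integer $\beta\le C\tau^{-2}$ such that, for every $n\ge3\beta$, some SPD matrix with $3\times3$ blocks satisfies*

$$\|A-I\|\le\varepsilon,\qquad A_{ij}=O\ \text{ for }|i-j|>\beta,\qquad \kappa(\widetilde R^{-T}A\widetilde R^{-1})\ge4^{\,n/\beta-6}.$$

*The last inequality holds for every tree, for both the joint and the separate variant, and with $\tau$ as either an absolute or a relative threshold. All ranks are at most $4\beta$.*

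*Proof.* We use a parameter $\eta\in(0,1/2]$ and an integer $m\ge1$. Constants in $O(\cdot)$ depend only on $\eta$.

Let $\beta$ be the smallest integer with $\eta^2\sum_{j=m}^{\beta-1}1/j\ge2$. Put $p_j=\eta/j$ for $m\le j<\beta$, and $p_j=0$ otherwise. Then

$$2\le\eta\sum_jp_j\le3,\qquad \beta\le1+me^{2/\eta^2},\qquad \nu^2:=\sum_jp_j^2\le\frac1m.$$

On $\mathbb R^n$, define $(Tv)_i=\sum_jp_jv_{i+j}$ and $(Sv)_i=v_{i+\beta}$, with entries beyond $n$ read as zero. Let $J$ be the coordinate projector onto $\mathcal I=[\beta+1,n-\beta]$. Set $V=TJ$, and let $Y$ be the strictly upper triangular part of $V^TV$. The partial sums of $\sum_{j\ge1}\sin(j\phi)/j$ are bounded by two, so

$$\|V\|\le3/\eta,\qquad\|T-T^T\|\le8\eta,\qquad V^TV=\nu^2J+Y+Y^T. \tag{4.1}$$

*The matrix.* Block $i$ has unknowns $(q_i,u_i,a_i)$, and $q_i$ is marked at leaf $i$ for $i\in\mathcal I$. With $\xi=q-\eta u$, define

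$$(Rx)_q=\xi,\qquad (Rx)_u=u+V\xi+\eta^2Sa,\qquad (Rx)_a=a+S\big(\eta^2u+\eta^{-1}\nu^2Jq\big).$$

The matrix $E$ has only $q$-rows, given by

$$(Ex)_q=-JTu-Y\xi+DSa.$$

Here $D=JD$ is diagonal. We choose $D_{ii}$ so that rows $q_i$ and $u_i$ of $R+E$, taken to the right of the diagonal block, are orthogonal. This is possible because row $u_i$ has the entry $\eta^2$ in column $a_{i+\beta}$. The rows of $Y$ have norms at most $\|V\|\nu$, so the remaining parts of both rows have norm $O(\nu)$. Hence $\|D\|=O(\nu^2)$, and each row of $E$ has norm $O(\nu)$.

Define $A$ by (3.2). Expanding and using (4.1), we find

$$\begin{aligned}x^TAx={}&\|\xi\|^2+\|u+\eta^2Sa\|^2+\|(Rx)_a\|^2+\nu^2\|J\xi\|^2\\&+2\xi^TJ(T^T-T)u+2\eta^2(Sa)^TV\xi+2\xi^TDSa.\end{aligned}$$

Thus $\|A-I\|\le C_0\eta+O(\nu^2)$, with an absolute constant $C_0$. Fix $\eta$ so that $C_0\eta\le\varepsilon/2$.

*The marked rows.* Consider a leaf $i\in\mathcal I$ in the prescribed run. In $H_k$, row $q_i$ is orthogonal to row $u_i$ by the choice of $D$, and to row $a_i$ because their supports are disjoint. In $G_k$, the columns $q_i$ and $u_i$ have inner product

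$$-\eta\nu^2+\eta^{-1}\nu^2\cdot\eta^2=0.$$

The columns $q_i$ and $a_i$ have disjoint supports, since $p_\beta=0$. In each of $H_k$, $G_k^T$, and $\Omega_k$, the marked row is therefore orthogonal to the other rows and has norm $O(\nu)$. At every other node, all $q$-rows of these matrices vanish.

*The other rows.* At any node $k$, the rows $u_i$ and $a_i$ of $H_k$ vanish unless $i_k<i+\beta\le n$. The remaining rows meet the columns $a_{i+\beta}$ and $u_{i+\beta}$ in a square submatrix

$$\begin{pmatrix}\eta^2I&X\\O&\eta^2I\end{pmatrix},\qquad\|X\|\le\eta\|V\|\le3.$$

Its singular values are at least $\eta^4/4$. Similarly, the columns $a_i$ and $u_i$ of $G_k$ vanish unless $1\le i-\beta<s_k$. The remaining columns meet the rows $u_{i-\beta}$ and $a_{i-\beta}$ in a submatrix of the same form.

Since $\Omega_k\Omega_k^T=G_k^TG_k+H_kH_k^T$, the unmarked rows of all three matrices have their nonzero singular values in $[\eta^4/4,C_1]$. Here $C_1\ge1$ depends only on $\eta$, and we take it to bound $\|\Omega_k\|$ as well. There are at most $4\beta$ nonzero unmarked rows. At a marked leaf, both $H_k$ and $G_k^T$ have such rows.

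Choose $\tau_0<\eta^4/(4C_1)$ and $m=\lceil C_2\tau^{-2}\rceil$. For $C_2$ large enough, depending only on $\varepsilon$, we have $\|A-I\|\le\varepsilon$, and all marked rows have norm at most $\tau\eta^4/4$. All three matrices then split, for both kinds of threshold. Also $\beta\le C\tau^{-2}$.

*The growth.* By Lemma 3.4, both variants return

$$(\widetilde Rx)_q=q-\eta u,\qquad(\widetilde Rx)_u=u-\eta Vu+\eta^2Sa,\qquad(\widetilde Rx)_a=a+\eta^2Su. \tag{4.2}$$

In particular, $\|\widetilde R\|\le5$. The polynomial

$$\varphi(z)=\eta\sum_jp_jz^j+\eta^4z^{2\beta}$$

satisfies $\varphi(0)=0$ and $\varphi(2^{-1/\beta})>1$. Hence $\varphi(\zeta)=1$ for some $\zeta\in(0,2^{-1/\beta})$.

For $i>\beta$, set $x_i=\zeta^i(\eta,\,1,\,-\eta^2\zeta^\beta)^T$. By (4.2), block $i$ of $\widetilde Rx$ vanishes for $\beta<i\le n-2\beta$. Choose $x_\beta,\dots,x_1$ by back substitution so that the first $\beta$ blocks vanish too. Then

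$$\|\widetilde Rx\|\le5\|x_{n-2\beta+1:n}\|=5\zeta^{n-3\beta}\|x_{\beta+1:3\beta}\|.$$

Since $\|x\|_A^2\ge\|x\|^2/2$, we conclude that

$$\lambda_{\max}(\widetilde R^{-T}A\widetilde R^{-1})\ge\tfrac1{50}\zeta^{-2(n-3\beta)}\ge4^{\,n/\beta-6}. \tag{4.3}$$

Now apply (2.2). ∎

The exponent in (4.3) has order $n\tau^2$, as in Theorem 3.3. Restricting $A$ to a fixed neighborhood of the identity can therefore improve only the constant in the exponent.

### 4.3. Conjugate gradient convergence

A single large eigenvalue need not slow down the conjugate gradient method. Direct sums produce many of them. The last step of the next proof is the interpolation argument of Greenbaum [2].

**Corollary 4.3.** *Fix $\varepsilon$ and $\tau$ as in Theorem 4.2. There are $c>0$ and systems (1.1) with arbitrarily large $n$, $3\times3$ blocks, block bandwidth at most $\beta$, and $\|A-I\|\le\varepsilon$ for which the following holds. Preconditioned by the joint or separate variant and started from zero, the conjugate gradient method needs at least $c\sqrt n$ iterations to halve the $A$-norm of the error. Without preconditioning, one iteration suffices.*

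*Proof.* Let $\mu(n)$ be the largest eigenvalue in (4.3). Eliminating $q$ and $a$ in (4.2) leaves the matrix $I-\eta V-\eta^4S^2$. Its inverse is nonnegative and is dominated entrywise by the triangular Toeplitz matrix with symbol $1/(1-\varphi)=\sum_jg_jz^j$. Since $\varphi$ has nonnegative coefficients and $\varphi(\zeta)=1$, induction gives $g_j\le\zeta^{-j}$. Together with (4.3), this shows that $\mu(n)\zeta^{2n}$ lies between two positive constants independent of $n$.

We can thus fix $L\ge3\beta$ such that the numbers $\lambda_j=\mu(jL)$ satisfy $\lambda_{j+1}\ge10\lambda_j$. Let $A$ be the direct sum of the examples with $L,2L,\dots,rL$ blocks, so that $n=Lr(r+1)/2$. The splitting estimates above hold for arbitrary intervals of blocks. The computed factor is therefore the direct sum of the factors (4.2), and $\lambda_1,\dots,\lambda_r$ are eigenvalues of the preconditioned matrix.

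Put $c_j=\prod_{i\ne j}\lambda_i/(\lambda_i-\lambda_j)$. Then

$$|c_j|\le9^{1-j}\prod_{i\ge1}(1-10^{-i})^{-1}\le\tfrac98\,9^{1-j},\qquad\text{so}\qquad s:=\sum_j|c_j|<2.$$

Choose the solution of (1.1) as a sum of corresponding eigenvectors with squared $A$-norms $|c_j|$. Every polynomial $\pi$ of degree less than $r$ with $\pi(0)=1$ satisfies $\sum_jc_j\pi(\lambda_j)=1$. By the Cauchy–Schwarz inequality, $\sum_j|c_j|\pi(\lambda_j)^2\ge1/s$. After fewer than $r$ iterations, the relative error is thus at least $1/s>1/2$. The last assertion follows from $\|I-A\|\le1/2$. ∎

## 5. Concluding remarks

Dropping in finished columns preserves the existence of the factorization, but it changes the worst-case growth of the condition number from polynomial to exponential. For the Xia–Gu method with absolute thresholds, the product $\Phi$ gives that worst case up to a factor $O((1+\theta)^2)$. The threshold rule of [7] is valid for this method and, on perfect binary trees, cannot be relaxed. The augmented variant replaces the product over all leaves by a product along one path of the tree.

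Our examples are constructed. They do not show instability for the model problem of [7], where the reported results are good. It remains open which properties of discretized elliptic problems exclude the growth, and whether the polynomial factor in (3.5) can be reduced.
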